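# Count Me In at the Arm: Anonymous Players Learn Shareable Arms at the Centralized Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ players who share $K$ bandit arms of unknown capacities. An overloaded arm pays nobody, and each player sees only her own rewards. The existing guarantee for this model requires the players to know $M$ and to hold distinct indices. We remove both requirements and improve the regret. Our main tool is a protocol by which anonymous players count any subset of themselves *exactly*, using an overloadable arm as a balance. On an arm with constant mean and capacity between $M/4$ and $3M/4$, a count takes polylogarithmically many rounds, although assigning indices provably takes $\Omega(M/K)$. The resulting algorithm, CHORUS, has logarithmic regret on every instance with distinct means. If no arm holds more than half of the players, its regret is $\tilde O(\sqrt{MKT}+MK^2)$, so coordination costs each player only polylogarithmically in the population size. We give matching lower bounds for capacities proportional to $M$, and show that common arm labels cannot be dispensed with.

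## 1 INTRODUCTION

A bandit learner must find the good arms while paying for every pull of a bad one. When many learners use the same arms, they must also discover how many of them each arm can serve. Hu and Pacchiano (2025) formalized this problem as **MMAB-SAX**.

There are $M\ge2$ players and $K\ge2$ arms. Arm $\nu$ has an unknown mean $\mu_\nu$ and an unknown capacity $C_\nu\in\{1,\dots,M\}$, with $\sum_\nu C_\nu\ge M$. In every round each player pulls one arm. If the load $\psi_t(\nu)$ of arm $\nu$ is at most $C_\nu$, its players receive independent rewards in $[0,1]$ with mean $\mu_\nu$. Otherwise they all receive zero. A player observes nothing except her reward.

Order the arms so that $\mu_{\sigma_1}\ge\dots\ge\mu_{\sigma_K}$, and let $V$ be the least integer with $\sum_{i\le V}C_{\sigma_i}\ge M$. The optimal allocation $n^*$ fills $\sigma_1,\dots,\sigma_{V-1}$ and puts the remaining players on $\sigma_V$. Its value is $v^*$, which we take to be positive. The pseudo-regret is

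$$
\mathcal R_T=Tv^*-\sum_{t=1}^T\sum_{\nu=1}^K\mu_\nu\,\psi_t(\nu)\,\mathbf 1\{\psi_t(\nu)\le C_\nu\}.
$$

Put $\Delta_{\sigma_j}=\mu_{\sigma_V}-\mu_{\sigma_j}$ for $j>V$. Put $\Delta_{\sigma_V}=\mu_{\sigma_{V-1}}-\mu_{\sigma_V}$, or $\infty$ if $V=1$. With $1/0=\infty$, define

$$
\Delta=\min_{j\ge V}\Delta_{\sigma_j},\qquad H=\sum_{j\ge V}\frac1{\Delta_{\sigma_j}}\le\frac K\Delta .
$$

For $K\ge M$, the A-CAPELLA algorithm of Hu and Pacchiano has regret $O(K^2M\max\{M,K-V\}\log(TMK)/\Delta)$. It assumes that every player knows $M$ and her own index. Its authors ask whether these assumptions can be relaxed and whether the regret can scale better in large systems.

The usual way to relax them is to let the players acquire indices first. With large capacities this is too slow: we show that it takes at least $(M-2)/K$ rounds, which may exceed the horizon. We answer both questions without ever assigning indices.

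1. **Exact counting.** Anonymous players can count any set of players in $\tilde O(\tau)$ rounds, where $\tau=\min_\nu M/(\mu_\nu\min\{C_\nu,M-C_\nu\})$. The set-up takes $\tilde O(K\tau)$ rounds and needs only an upper bound on $M$ (Theorem 4.3).
2. **Centralized regret.** Whenever the best arm cannot hold everybody, the regret is $\tilde O(\min\{H,\sqrt{MKT}\})$ plus a coordination cost that depends on the gaps only through logarithms. If all capacities are at most $M/2$, the regret *per player* is $\tilde O(\sqrt{KT/M}+KV)$ (Theorem 5.2).
3. **Limits.** For capacities between $M/4$ and $3M/4$, our bound is minimax optimal up to logarithms, even among indexed players. Without common arm labels, the regret can stay linear for exponentially long (Theorem 6.1).

## 2 RELATED WORK

For unit capacities, Anantharam et al. (1987) determined the centralized regret. Collision-based communication brings decentralized players close to it when collisions are sensed (Boursier and Perchet, 2019; Wang et al., 2020). Without sensing, Lugosi and Mehrabian (2022), Huang et al. (2022) and Pacchiano et al. (2023) give logarithmic or polylogarithmic bounds. Huang et al. also learn $M$ and assign ranks, at a coordination cost of $\tilde O(MK^2+M^2K)$. More recently, Zhang et al. (2026a) accelerate the initialization of two players, Zhang et al. (2026b) study error exponents for assigning indices, and Gan (2026) treats adversarial rewards.

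For shareable arms, Wang et al. (2022) learn $M$ and assign ranks with the help of feedback about sharing. Hu and Pacchiano (2025) have no such feedback but are given $M$ and the indices. Table 1 compares these settings.

**Table 1: Comparison of settings**

| | Capacities | Extra feedback | $M$ | Indices |
|---|---|---|---|---|
| Huang et al. (2022) | one | none | learned | learned |
| Wang et al. (2022) | unknown | sharing signal | learned | learned |
| Hu and Pacchiano (2025) | unknown | none | given | given |
| This paper | unknown | none | learned | never used |

Exact counting takes linear time on a beeping channel (Casteigts et al., 2016). It takes polylogarithmic time in population protocols, where many pairs exchange messages in parallel (Doty et al., 2018). Computing through interference goes back at least to Nazer and Gastpar (2007). Threshold tests appear in group testing (Damaschke, 2006), where a central designer chooses the pools and sees the outcomes.

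We borrow several devices. Keeping a seat after a successful pull is Musical Chairs (Rosenski et al., 2016), and sweeping through geometric probabilities comes from Decay (Bar-Yehuda et al., 1992). Rejecting a communication arm by jamming it is due to Huang et al. (2022). We also use election by coin tossing (Prodinger, 1993) and the exchange argument of matroid bandits (Kveton et al., 2014). What is new is exact arithmetic on an unknown threshold by anonymous players, and a learning algorithm that needs only $\tilde O(K)$ such operations.

## 3 ASSUMPTIONS & NOTATIONS

**Assumption 3.1 [Shared Knowledge].** The players start together, use the same arm labels, and know $K$, $T$ and some $N\ge M$. They run the same program with independent private coins.

There is no shared randomness and no idle action. If $K\ge M$, as in Hu and Pacchiano (2025), one can take $N=K$. We write

$$
\lambda=\lceil4\log(2NKT)\rceil,\qquad J=\lceil\log_2N\rceil+2,
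$$

and $\tilde O$ hides powers of $\lambda$. Each player replaces a reward $r$ by a Bernoulli$(r)$ bit (Agrawal and Goyal, 2012), so rewards are binary from now on.

**Definition 3.2 [Signaling Time].** Let

$$
s_\nu=\min\{C_\nu,M-C_\nu\},\qquad
\tau=\min_\nu\frac M{s_\nu\mu_\nu},\qquad
\Gamma=\frac{\tau v^*}M .
$$

Thus $\Gamma$ is the optimal reward per player over $\tau$ rounds. We have $\max_\nu C_\nu\mu_\nu\le v^*\le\min\{M\mu_{\sigma_1},V\max_\nu C_\nu\mu_\nu\}$. Hence $\Gamma\ge1$, and

$$
\Gamma\le
\begin{cases}
M&\text{if }V\ge2,\\
V&\text{if every }C_\nu\le M/2,\\
4&\text{if }M/4\le C_{\sigma_1}\le3M/4.
\end{cases}
\tag{1}
$$

When a routine takes or returns a set of players, each player knows only whether she belongs to it. We write $P$ for the whole population and $A^c$ for $P\setminus A$. A quantity is *public* if all players know it.

**Definition 3.3 [Fill].** Fix an arm $\nu$, an integer $L\ge1$ and disjoint sets $B,A$. The routine $\mathrm{Fill}(B,A)$ makes $32\lambda L$ sweeps of $J$ rounds. All members of $A$ begin unseated. In round $j$ of a sweep:

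- the members of $B$ and the seated members of $A$ pull $\nu$;
- each unseated member of $A$ pulls $\nu$ with probability $2^{-j}$, and becomes seated if that pull pays one;
- everybody else stays off $\nu$.

The routine returns the seated members of $A$.

**Lemma 3.4.** *If $\mu_\nu\ge1/L$, then with probability at least $1-Ne^{-\lambda}$,*

$$
|\mathrm{Fill}(B,A)|=\min\{|A|,\,(C_\nu-|B|)_+\}. \tag{2}
$$

Unless stated otherwise, a player who stays off $\nu$ pulls the next arm in cyclic order and ignores its reward.

**Proposition 3.5 [The Good Event].** *Let $\mathcal E$ be the event that all the fills, listening blocks and estimates listed in Appendix A.2 succeed. Then $\Pr(\mathcal E)\ge1-1/(NT)$.*

## 4 ALGORITHM OVERVIEW

CHORUS (Counting through Hard Overloads for Rank-free Use of Shareable arms) has three phases. Phase 1 selects an arm on which any player can alert all the others. Phase 2 turns this arm into a counting device. Phase 3 pools the players' samples and seats them optimistically. An exit rule covers instances with no useful signaling arm. All proofs are in the appendix.

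**Theorem 4.1 (Simplified).** *If every capacity is at most $M/2$, anonymous players achieve*

$$
\mathbb E\mathcal R_T=\tilde O\bigl(\min\{H,\sqrt{MKT}\}+MKV\bigr).
$$

### 4.1 Phase 1: Agreeing on a Signaling Arm

The phase proceeds in stages $r=2,3,\dots$. Stage $r$ runs, in a fixed order, a *trial* for every arm $\nu$ and every pair of powers of two $L\ge1$, $G$ with $LG=2^r$ and $4\le G\le32N$. Here $L$ is a guess of $1/\mu_\nu$, and $G$ is a guess of $M/s_\nu$. Every player carries out all three steps of a trial.

**Step 1: Measure.** Let $q=2/G$. For $150\lambda GL$ rounds, each player pulls $\nu$ independently with probability $q$. Her average reward from $\nu$ per round, divided by $q$, is $\hat x$. A second block, with $1-q$ in place of $q$, gives $\hat y$. She *approves* if $\hat x\ge4/L$ and $\hat y\le\hat x/4$.

**Step 2: Form groups.** To compute $\mathrm{Prefer}(A)$, set $X=\mathrm{Fill}(\emptyset,A)$ and return $X\cup\mathrm{Fill}(X,X^c)$. By (2), this is a set of exactly $C_\nu$ players that contains $A$ or is contained in $A$. Form

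$$
F_i=\begin{cases}
\mathrm{Prefer}\bigl((F_1\cup\dots\cup F_{i-1})^c\bigr),&1\le i\le G,\\
\mathrm{Prefer}\bigl((F_1\cap\dots\cap F_{i-1})^c\bigr),&G<i\le2G.
\end{cases}
$$

These groups support a test $\mathrm{Any}(A)$ of whether $A$ is nonempty. The members of $A$ start *alarmed*, and the players go through $F_1,\dots,F_{2G}$ twice. For each $F_i$ there is a *listening block* of $\lambda L$ rounds, in which $F_i$ and all alarmed players pull $\nu$. A member of $F_i$ who sees only zeros in the block becomes alarmed. At the end, each player outputs whether she is alarmed.

**Step 3: Veto.** A player vetoes if she did not approve or if she lies outside $F_1\cup\dots\cup F_G$. The players run Any on the set of vetoers. A player who is not alarmed accepts $(\nu,L,G)$ and ends Phase 1.

**Lemma 4.2.** *On $\mathcal E$, a trial run by the whole population is accepted by everybody or by nobody. After acceptance, $\mu_\nu\ge1/L$, $s_\nu\ge M/G$, and every call of Any is correct. If $\tau<\infty$, a trial with $GL\le512\tau$ is accepted. The stages up to $r$ take $O(K\lambda2^rJ^2)$ rounds.*

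### 4.2 Phase 2: Exact Counting

All routines here use the accepted triple. We abbreviate $C=C_\nu$ and $s=s_\nu$. The players do not yet know either number.

The central observation is that one fill subtracts a size from $C$, so two fills cancel the unknown $C$. For disjoint sets $X,Y$ of size at most $s$, define

$$
\mathrm{Match}(X,Y)=\mathrm{Fill}(Z,Y),\qquad\text{where }Z=\mathrm{Fill}\bigl(X,(X\cup Y)^c\bigr).
$$

The ballast $Z$ has $C-|X|$ members. When $X$ leaves, it opens exactly $|X|$ seats, so Match returns $\min\{|X|,|Y|\}$ members of $Y$.

Larger sets are cut into pieces by

$$
\mathrm{Peel}(A)=X\setminus\mathrm{Fill}(X^c,X),\qquad\text{where }X=\mathrm{Fill}(\emptyset,A).
$$

This returns $\min\{|A|,s\}$ members of $A$.

**A unit weight.** The players elect a single leader. They set $W=\mathrm{Peel}(P)$ and $F=\mathrm{Fill}(\emptyset,W^c)$, and repeat the following.

1. The set $F$ pulls $\nu$ in two blocks of $1200\lambda L$ rounds. In each round of the second block, each member of $W$ also pulls $\nu$ with probability $3/4$.
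2. A member of $F$ objects if her second total is less than one eighth of her first. If Any finds no objection, the election ends with $W$ as the leader.
3. Otherwise the members of $W$ toss fair coins. If Any finds a head, those with heads become the new $W$.

For nonempty $A$, the routine $\mathrm{One}(A)$ returns the leader if she is in $A$, which Any reveals. Otherwise it returns $\mathrm{Match}(\{\text{leader}\},\mathrm{Peel}(A))$.

**Algorithm 1: $\mathrm{Small}(A)$, for $|A|\le s$**

1. If $\mathrm{Any}(A)$ is false, return $0$. Otherwise set $X=\mathrm{One}(A)$ and $w=1$.
2. Set $Y=\mathrm{Match}(X,A\setminus X)$.
3. If $\mathrm{Any}(A\setminus(X\cup Y))$ is true, set $X\gets X\cup Y$ and $w\gets2w$, and go to line 2.
4. Return $w+\mathrm{Small}(Y)$.

The players now learn $s=\mathrm{Small}(\mathrm{Peel}(P))$.

To compute $\mathrm{Count}(A)$ for an arbitrary set, they peel off $G$ successive pieces $A_1,\dots,A_G$. A binary search with Any finds the last nonempty piece $A_g$. The result is $(g-1)s+\mathrm{Small}(A_g)$, or zero if every piece is empty. Phase 2 ends by computing $M=\mathrm{Count}(P)$.

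**Theorem 4.3 (Exact Counting).** *On $\mathcal E$, every call of $\mathrm{Count}(A)$ makes $|A|$ public within $O(\lambda GLJ^3)$ rounds, even if the sets are chosen adaptively. The expected time spent in Phase 2 on $\mathcal E$ has the same order. For the triple of Lemma 4.2, this is $O(\tau\lambda J^3)$.*

If every player holds an integer below $2^d$, then $d$ counts, one for each binary digit, make the sum public.

### 4.3 Phase 3: Optimistic Seating

Each arm has a public interval $[b_\nu,b_\nu+\varepsilon_\nu]$, initially $[0,1]$. Its *index* and *quota* are

$$
I_\nu=b_\nu+3\varepsilon_\nu,\qquad Q_\nu=\lceil128\lambda I_\nu/\varepsilon_\nu^2\rceil .
$$

Suppose the players jointly hold a public number $n\ge Q_\nu$ of fresh samples of $\nu$, and player $p$'s samples sum to $S_p$. To *refine* $\nu$, they put $\theta=n\varepsilon_\nu/(8M)$ and use Count to compute

$$
\hat\mu=\frac\theta n\sum_p\lfloor S_p/\theta\rfloor .
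$$

They then set $b_\nu\gets(\hat\mu-\varepsilon_\nu/4)_+$, halve $\varepsilon_\nu$, and discard their samples of $\nu$.

Each player is either *free* or seated on an arm. The number $n_\nu$ of occupants of each arm is public. Each arm is publicly marked *open* or *closed*, and closed arms are known to be full.

**Algorithm 2: Optimistic Seating**

Start with all players free and all arms open. Repeatedly apply the first rule that fits, breaking ties by arm label.

*If some player is free,* let $\nu$ be the open arm of largest index.

1. **Last arm.** If no other arm is open, seat all free players on $\nu$.
2. **Probe.** If $b_\nu<\varepsilon_\nu$, free the occupants of $\nu$. A free player chosen by One pulls $\nu$ for $Q_\nu$ rounds. Refine $\nu$ with these samples.
3. **Seat.** Run Fill on $\nu$ with parameter $\lceil1/b_\nu\rceil$, taking its occupants as $B$ and the free players as $A$. Count the new occupants. If free players remain, close $\nu$.

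*If no player is free:*

4. **Stop.** If $b_\nu\ge b_{\nu'}+\varepsilon_{\nu'}$ for every occupied $\nu$ and every open $\nu'\ne\nu$, keep the allocation until the horizon.
5. **Play.** Everybody pulls her own arm until some occupied arm $\nu$ has at least $Q_\nu$ samples from Play rounds since its last refinement. This may take zero rounds. Refine $\nu$. If another open arm now has a larger index, free the occupants of $\nu$ and mark it open.

During the pulls of Probe and Seat, players seated elsewhere pull their own arms, and free players who stay off $\nu$ use a second open arm. During Count and One, all players follow Section 4.2 and remember their seats.

**Lemma 4.4.** *On $\mathcal E$, the following hold between applications of the rules.*

1. *$\mu_\nu\in[b_\nu,b_\nu+\varepsilon_\nu]$, and so $\mu_\nu+2\varepsilon_\nu\le I_\nu\le\mu_\nu+3\varepsilon_\nu$.*
2. *$n_\nu\le C_\nu$, with equality for closed arms.*
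3. *The index of every occupied arm is at least that of every open arm.*

### 4.4 The Exit Rule

If no arm can be overloaded, Phase 1 would never end. We therefore begin stage $r$ with one block of $300\lambda2^r$ rounds for each arm, in which everybody pulls that arm. Let $\hat z_\nu$ be a player's average reward in the block for $\nu$.

If $2^r\max_\nu\hat z_\nu>1024N$, she vetoes every trial of the stage and then leaves the protocol. From then on she runs UCB alone (Auer et al., 2002a), with bonus $\sqrt{\lambda/n}$ for an arm that she has pulled $n$ times since leaving.

**Lemma 4.5.** *On $\mathcal E$, the exit rule is never triggered if $\Gamma\le N$. If $\Gamma>N$, then $C_{\sigma_1}=M$, and either all players accept the same trial or all leave. In both cases the last stage satisfies $2^rv^*=O(M\min\{\Gamma,N\})$.*

## 5 REGRET ANALYSIS

Let $\ell=\log(2NK\min\{T,1/\Delta\})$. On a fixed instance with $\Delta>0$, this stays bounded as $T$ grows.

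**Lemma 5.1.** *On $\mathcal E$, every refinement has $\log(1/\varepsilon_\nu)=O(\ell)$, and Algorithm 2 applies $O(K\ell)$ rules in total.*

The regret has three sources. Play rounds cost what a centralized optimistic learner would pay. Each Probe or Seat costs $\tilde O(M)$: it takes long only when all open arms have small means, and the closed arms keep earning in the meantime. Finally, there are $O(K\ell^2)$ counts, each costing $\tilde O(M\min\{\Gamma,N\})$.

**Theorem 5.2 (Regret of CHORUS).** *If $\Gamma\le N$, and in particular whenever the best arm cannot hold every player,*

$$
\mathbb E\mathcal R_T=O\Bigl(\min\bigl\{H\lambda,\sqrt{MKT\lambda}\bigr\}+MK\Gamma\,\ell^5\lambda\Bigr).
$$

*If $\Gamma>N$, then*

$$
\mathbb E\mathcal R_T=O\Bigl(M\min\bigl\{H\lambda,\sqrt{KT\lambda}\bigr\}+MKN\,\ell^5\lambda\Bigr).
$$

*The implied constants are absolute.*

Theorem 4.1 follows from (1). The leading factor $M$ in the second bound cannot be avoided in general, since players never affect one another when every capacity equals $M$.

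To compare with A-CAPELLA, take $N=K\ge M$. Its bound has order $MK^3\lambda/\Delta$, because $\max\{M,K-V\}\ge K/2$. Since $\ell^5=O(K/\Delta)$, our bound is never of larger order. For $V\ge2$, the coefficient of $\lambda/\Delta$ falls from $MK^3$ to at most $K$.

If no bound on $M$ is available, fix $\eta>0$ and use $N=\lceil T^{1/\eta}\rceil$. Either $M\le N$ and the theorem applies, or $\mathcal R_T\le MT\le M^{1+\eta}$.

## 6 LOWER BOUNDS

**Theorem 6.1.**

**(a) Regret.** *Let $M$ be even, $K\ge5$, and every capacity equal $M/2$. Every algorithm has worst-case expected regret*

$$
\Omega\bigl(\min\{MT,\sqrt{MKT}+MK\}\bigr),
$$

*even if the players have indices and know $M$ and the capacities.*

**(b) Counting.** *Take an instance with $M<\min\{N,\sum_\nu C_\nu\}$. There is an instance with $M+1$ players, the same means and the same numbers $s_\nu$, such that the following holds. If anonymous players output the population size by round $t$ with probability at least $2/3$ on both instances, then $t\ge M/(6\sum_\nu s_\nu)$.*

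**(c) Indices.** *Even if they know the instance, anonymous players obtain distinct indices in $\{1,\dots,M\}$ within $t$ rounds with probability at most $2^{Kt+1-M}$.*

**(d) Arm labels.** *Let $4$ divide $M$, and suppose that the players see the arms in independent, uniformly random orders. There is a two-arm instance with $\Gamma=\Delta=1$ on which every algorithm, even with indices, has*

$$
\mathbb E\mathcal R_T\ge\tfrac14MT\bigl(1-Te^{-M/8}\bigr).
$$

By (1), part (a) matches Theorem 5.2 up to logarithms on the class of capacities in $[M/4,3M/4]$. Part (b) shows that our counting time is optimal up to logarithms when $K$ is fixed and the means are bounded away from zero. By part (c), any method that assigns indices with probability at least $1/2$ needs $(M-2)/K$ rounds. Part (d) shows that arm labels, unlike player indices, are essential.

## 7 CONCLUSION

An overload rule gives anonymous players enough information to perform exact arithmetic. They can therefore learn their number, pool their samples and reach the optimal allocation without taking turns. This settles the questions of Hu and Pacchiano (2025) about indices and population size. For capacities proportional to $M$, it also determines the minimax regret up to logarithms.

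Several gaps remain. We do not claim that the factor $\Gamma$, the term $1/\Delta_{\sigma_V}$ in $H$, or the linear dependence on $N$ when $\Gamma>N$ is necessary. The constants and logarithmic powers are large, and we report no experiments. The protocol also relies on a common start and on every player following it.

# Supplementary Materials

## A TECHNICAL APPENDICES

### A.1 Proof of Lemma 3.4

A positive reward shows that the load was at most $C_\nu$. Hence at most $(C_\nu-|B|)_+$ members of $A$ are ever seated.

At the start of a sweep, let $n$ be the number of unseated members of $A$, let $f$ be the number of vacant seats, and put $D=\min\{n,f\}$. Each seating lowers $D$ by one, and (2) holds exactly when $D=0$.

Suppose $D\ge1$. There is a $j\in\{1,\dots,J\}$ with

$$
\frac D{8n}<2^{-j}\le\frac D{4n}.
$$

Condition on the history before round $j$ of the sweep. If at least $D/2$ players have already been seated in this sweep, then $D$ has halved.

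Otherwise, more than $n/2$ applicants and more than $D/2$ seats remain. An applicant who pulls is blocked only if more than $D/2$ other applicants pull. By Markov's inequality, this has probability at most $1/2$. The expected number seated in round $j$ is therefore at least

$$
\frac n2\cdot\frac D{8n}\cdot\frac{\mu_\nu}2=\frac{\mu_\nu D}{32}.
$$

In both cases, the sweep multiplies the expectation of $D$ by at most $1-\mu_\nu/32$. After $32\lambda L$ sweeps, $\Pr(D\ge1)\le\mathbb ED\le Ne^{-\lambda}$. ∎

### A.2 The Good Event

Bernstein's inequality states that a binomial variable $X$ satisfies

$$
\Pr(|X-\mathbb EX|>a)\le2\exp\Bigl(-\frac{a^2}{2\mathbb EX+2a/3}\Bigr). \tag{3}
$$

In particular,

$$
m\ge\max\{\mathbb EX,300\lambda\}\quad\Longrightarrow\quad\Pr(|X-\mathbb EX|>m/10)\le2e^{-\lambda}. \tag{4}
$$

In Phase 1, with $Y\sim\mathrm{Bin}(M-1,q)$, the expectations of $\hat x$, $\hat y$ and $\hat z_\nu$ are

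$$
x=\mu_\nu\Pr(Y<C_\nu),\qquad y=\mu_\nu\Pr(Y\ge M-C_\nu),\qquad z_\nu=\mu_\nu\mathbf 1\{C_\nu=M\}.
$$

The event $\mathcal E$ requires the following, for all players and all routines completed by time $T$.

- **(E1)** Every fill with $\mu_\nu\ge1/L$ satisfies (2).
- **(E2)** In every listening block with $\mu_\nu\ge1/L$ and no overload, each player on $\nu$ sees a one.
- **(E3)** The errors of $\hat x$, $\hat y$ and $\hat z_\nu$ are at most one tenth of $\max\{x,1/L\}$, $\max\{y,1/L\}$ and $\max\{z_\nu,2^{-r}\}$, respectively.
- **(E4)** In the election, with $n=1200\lambda L$, the first and second totals are within $n\mu_\nu/10$ and $n\mu_\nu/40$ of their means.
- **(E5)** In every refinement, the unrounded sample mean is within $\varepsilon_\nu/8$ of $\mu_\nu$.
- **(E6)** For a player running UCB, the average of her first $n$ rewards from any arm is within $\sqrt{\lambda/n}$ of the average of their conditional means, given the past and the current actions.

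Once some player has left, we require only (E6) and the bound on $\hat z_\nu$ for arms with $C_\nu=M$. Neither depends on the others following the protocol.

**Proof of Proposition 3.5.** Consider the first failure. Until it occurs, the deterministic arguments below show that the routines are run as specified.

At most $T$ fills, blocks and probes begin by time $T$. Given the past, each fails with probability at most $2Ne^{-\lambda}$. This follows from Lemma 3.4 for (E1), from $(1-1/L)^{\lambda L}\le e^{-\lambda}$ for (E2), and from (4) for (E3) and (E4). For probes it follows from (3), because $I_\nu\ge\mu_\nu+\varepsilon_\nu$.

For Play, read the samples of each arm and width from a separate i.i.d. sequence. By (3), a prefix of length $n\ge128\lambda(\mu_\nu+\varepsilon_\nu)/\varepsilon_\nu^2$ violates (E5) with probability at most $2e^{-\lambda}$. There are $K$ arms, at most $T+1$ widths, and at most $NT$ lengths.

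By the Azuma–Hoeffding inequality, (E6) fails with probability at most $2NKTe^{-2\lambda}$. The total is at most $8NKT^2e^{-\lambda}\le1/(NT)$. ∎

In Appendices A.3 to A.6 we work on $\mathcal E$.

### A.3 Agreement and Exit

**Proof of Lemma 4.2.** If nobody approves, everybody vetoes and so everybody rejects.

Suppose some player approves. By (E3), $\hat x\ge4/L$ forces $\mu_\nu\ge x\ge1/L$. Consequently

$$
y\le\hat y+\frac{\mu_\nu}{10}\le\frac{1.1\mu_\nu}4+\frac{\mu_\nu}{10}<\frac{\mu_\nu}2 .
$$

Thus $\Pr(Y\ge M-C_\nu)<1/2$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Hence

$$
M-C_\nu>(M-1)q\ge M/G. \tag{5}
$$

By (E1), every $F_i$ has $C_\nu$ members. Each of the first $G$ groups adds $C_\nu$ players to the union or completes it. These groups therefore cover $P$ exactly when $GC_\nu\ge M$.

For $i>G$, let $W=F_1\cap\dots\cap F_{i-1}$. If $F_i\subseteq W^c$, the intersection becomes empty. If $F_i\supseteq W^c$, it loses $M-C_\nu$ players. By (5), it is empty at the end. So every player lies outside some group.

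Now run $\mathrm{Any}(A)$. If $A$ is empty, no block is overloaded, and by (E2) nobody becomes alarmed. If $p\in A$, choose $F_i$ with $p\notin F_i$. Its block in the first pass is overloaded, after which at least $C_\nu+1$ players are alarmed. Every block of the second pass is then overloaded, which alarms all members of all groups.

Players outside all groups veto and are alarmed from the start. Hence a single veto, for any reason, makes everybody reject. Without a veto, everybody accepts. In that case the first $G$ groups cover $P$, so Any is correct and $GC_\nu\ge M$. Together with (5), this gives $s_\nu\ge M/G$.

Next let $\nu$ attain $\tau$. Take the powers of two $L\in[8/\mu_\nu,16/\mu_\nu)$ and $G\in[16M/s_\nu,32M/s_\nu)$, so that $GL\le512\tau$. Then $\mathbb EY\le s_\nu/8$, and Markov's inequality gives $x\ge7\mu_\nu/8$ and $y\le\mu_\nu/8$. By (E3), every player has $\hat x\ge0.78\mu_\nu\ge4/L$ and $\hat y\le0.14\mu_\nu\le\hat x/4$. Everybody approves and is covered. This trial is therefore accepted unless an earlier one was.

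Finally, stage $r$ has $O(KJ)$ trials of $O(\lambda2^rJ)$ rounds each. Summing over stages gives the time bound, which also absorbs the blocks of the exit rule. ∎

**Proof of Lemma 4.5.** Put $z=\max_\nu z_\nu$. Since $v^*\ge Mz$, we have $\tau z\le\Gamma$. By (E3),

$$
2^r\max_\nu\hat z_\nu\le1.1\cdot2^rz+0.1. \tag{6}
$$

If $\Gamma\le N$ and $2^r\le512\tau$, the right side is below $1024N$. So Lemma 4.2 applies unchanged, and the last stage has $2^rv^*\le512M\Gamma$.

If $\Gamma>N$, then $V=1$ by (1). Hence $C_{\sigma_1}=M$, $z=\mu_{\sigma_1}$ and $v^*=Mz$.

Suppose the rule is first triggered in stage $r$. Everybody is present throughout that stage, so the veto makes everybody reject all its trials. By (6), $2^rz>930N$. In stage $r+1$, every remaining player has $2^{r+1}\hat z_{\sigma_1}\ge1.8\cdot930N>1024N$. She vetoes, and hence rejects, every trial of that stage and then leaves.

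Every player triggers the rule as soon as $0.9\cdot2^rz>1024N$. However Phase 1 ends, its last stage therefore has $2^rz=O(N)$. ∎

### A.4 Proof of Theorem 4.3

**Match and Peel.** In Match, $|X|\le C$ and $|Y|\le M-C$. By (2),

$$
|Z|=\min\{M-|X|-|Y|,\,C-|X|\}=C-|X|.
$$

The second fill then returns $\min\{|Y|,|X|\}$ players.

In Peel, $|X|=\min\{|A|,C\}$, and the second fill seats $(|X|-(M-C))_+$ members of $X$. This leaves $\min\{|A|,C,M-C\}=\min\{|A|,s\}$.

**Election.** Initially $|W|=s\ge1$ and $|W^c|\ge C$, so $|F|=C$. The set $W$ never becomes empty. In the second block, the arm avoids overload exactly when all of $W$ stays away. The two totals therefore have means $n\mu_\nu$ and $4^{-|W|}n\mu_\nu$.

By (E4), one eighth of the first total lies in $[0.11n\mu_\nu,\,0.14n\mu_\nu]$. The second total is at least $0.22n\mu_\nu$ if $|W|=1$, and at most $0.09n\mu_\nu$ otherwise. So the election stops exactly when $|W|=1$.

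Two players both survive $i$ tosses only if their coins agree every time. The probability that some pair does so is at most $N^22^{-i}$. The expected number of iterations on $\mathcal E$ is thus $O(J)$. It also follows that One returns exactly one member of its input.

**Small.** The invariant is $X\subseteq A$ and $|X|=w$. If the test in line 3 is true, Match did not exhaust $A\setminus X$. Then $|Y|=w$, and the invariant is preserved. Otherwise $|A|=w+|Y|$ with $|Y|\le w$. The output is then correct by induction, and the recursive input has size at most $|A|/2$. Small therefore uses $O(J^2)$ calls of Fill and Any.

**Count.** Since $Gs\ge M$, the pieces exhaust $A$. Every nonempty piece except possibly the last has size $s$, which proves correctness.

A count uses $O(G+J^2)$ fills of $O(\lambda LJ)$ rounds and $O(J^2)$ calls of Any of $4\lambda GL$ rounds. The total is $O(\lambda GLJ^3)$. The same bound covers One and, in expectation, the election. ∎

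### A.5 Optimistic Seating

**Proof of Lemma 4.4.** Rounding changes the pooled mean by at most $M\theta/n=\varepsilon_\nu/8$. With (E5), this gives $|\hat\mu-\mu_\nu|\le\varepsilon_\nu/4$ and proves part 1. A refinement at width $\varepsilon$ lowers the index, from at least $\mu_\nu+2\varepsilon$ to at most $\mu_\nu+3\varepsilon/2$.

For part 2, Seat has $\mu_\nu\ge b_\nu>0$, so (2) applies. It respects the capacity, and it leaves a player free only if the arm is full. Under Last arm, all other arms are full, so the remaining players fit because $\sum_\nu C_\nu\ge M$. The same inequality shows that some arm is open whenever a player is free.

For part 3, players are seated only on the open arm of largest index. Probe lowers the index of an empty open arm. After Play, there are two cases. Either the refined arm still has an index at least that of every open arm, or it is emptied and opened with an index below that of an arm that was already open. Each of these changes preserves part 3. ∎

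**Lemma A.1.** *Suppose no player is free. The regret of the allocation is a sum of terms, at most one for each occupant of an arm $\nu\in\{\sigma_V,\dots,\sigma_K\}$. A term charged to $\nu$ lies in $[\Delta_\nu,3\varepsilon_\nu]$. There are no terms only if $n=n^*$. If Stop applies, the regret is zero.*

**Proof.** Pair the excess seats of $n$ over $n^*$ with the missing seats. An excess seat is on an occupied arm $\nu=\sigma_j$ with $j\ge V$. Its partner is on a different arm $\nu'=\sigma_i$ with $i\le V$. That arm is not full, so it is open. By Lemma 4.4,

$$
\Delta_\nu\le\mu_{\nu'}-\mu_\nu\le I_{\nu'}-\mu_\nu\le I_\nu-\mu_\nu\le3\varepsilon_\nu .
$$

The Stop condition gives $\mu_{\nu'}\le\mu_\nu$ for every such pair. ∎

**Proof of Lemma 5.1.** Since $3\varepsilon_\nu\le I_\nu\le4$,

$$
384\lambda/\varepsilon_\nu\le Q_\nu\le513\lambda/\varepsilon_\nu^2 . \tag{7}
$$

Every refinement therefore has $1/\varepsilon_\nu\le MT$. We now bound $1/\varepsilon_\nu$ when $\Delta>0$.

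*Probes.* Some player is free, so one of $\sigma_1,\dots,\sigma_V$ is open. Its mean is at least $\Delta$ unless it is $\sigma_K$ and $V=K$. In that case the second open arm has mean at least $\Delta$. The probed arm thus satisfies $\Delta\le I_\nu<4\varepsilon_\nu$.

*Play.* We claim that Stop applies whenever nobody is free and every occupied arm has $\varepsilon_\nu\le\Delta/5$. Lemma A.1 first gives $n=n^*$. For an occupied arm $\nu$ and an open arm $\nu'$, Lemma 4.4 gives

$$
\mu_{\nu'}+2\varepsilon_{\nu'}\le\mu_\nu+3\varepsilon_\nu. \tag{8}
$$

Taking $\nu=\sigma_V$ shows that none of $\sigma_1,\dots,\sigma_{V-1}$ is open. Hence $g=\mu_\nu-\mu_{\nu'}\ge\Delta$ whenever $\nu\ne\nu'$. By (8), $\varepsilon_{\nu'}\le(g+3\varepsilon_\nu)/2$, so

$$
b_\nu-b_{\nu'}-\varepsilon_{\nu'}\ge g-\varepsilon_\nu-\varepsilon_{\nu'}\ge\frac{g-5\varepsilon_\nu}2\ge0 .
$$

This proves the claim.

Every Play round therefore adds a sample to an arm that is below its quota and has width above $\Delta/5$. By (7), there are $O(K\lambda/\Delta^2)$ such rounds. They produce $O(MK\lambda/\Delta^2)$ samples in all. By (7) again, every refinement in Play has $1/\varepsilon_\nu=O(MK/\Delta^2)$.

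Thus $\log(1/\varepsilon_\nu)=O(\ell)$ at every refinement, and the number of refinements is $R=O(K\ell)$.

Every completed Probe or Play makes a refinement. Every Last arm or Seat either closes an arm or is followed by Play or Stop. An arm is reopened only at a refinement, so there are at most $K+R$ closings. The number of rules applied is $O(K+R)$. ∎

### A.6 Proof of Theorem 5.2

The complement of $\mathcal E$ contributes at most $MT/(NT)\le1$. Write $\bar\Gamma=\min\{\Gamma,N\}$, and note that $J=O(\ell)$.

**Communication.** A round costs at most $v^*$. By Lemmas 4.2 and 4.5, Phase 1 costs $O(MK\bar\Gamma\lambda J^2)$.

If a trial is accepted, then $GLv^*=O(M\bar\Gamma)$. By Theorem 4.3, Phase 2 costs $O(M\bar\Gamma\lambda J^3)$ in expectation, and each later Count or One costs at most the same order. The integers reported in a refinement are at most $8M/\varepsilon_\nu$, so they have $O(\ell)$ bits. By Lemma 5.1, there are $O(K\ell^2)$ calls. The total is $O(MK\bar\Gamma\lambda\ell^5)$.

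**Probe and Seat.** During these pulls, the closed arms are full and undisturbed, and every open arm has mean at most $I_\nu$. A round therefore costs at most $MI_\nu$.

A probe has $I_\nu<4\varepsilon_\nu$ and lasts $O(\lambda/\varepsilon_\nu)$ rounds. Seat has $I_\nu\le4b_\nu$ and lasts $O(\lambda J/b_\nu)$ rounds. Each costs $O(M\lambda J)$. Their total is $O(MK\lambda\ell^2)$, which is absorbed because $\bar\Gamma\ge1$.

**Play and Stop.** Stop costs nothing, by Lemma A.1. At width $\varepsilon$, an arm receives at most $Q_\nu+M$ pulls in Play. By Lemma A.1 and (7), the regret charged to it over all dyadic widths $\varepsilon\ge\eta$ is at most

$$
\sum_{\varepsilon\ge\eta}3\varepsilon\Bigl(\frac{513\lambda}{\varepsilon^2}+M\Bigr)=O\Bigl(\frac\lambda\eta+M\Bigr).
$$

Nothing is charged to $\nu$ below width $\Delta_\nu/3$, which gives $O(H\lambda+MK)$ in total.

Alternatively, all widths below $\eta$ together cost at most $3\eta MT$. Choosing $\eta=\sqrt{K\lambda/(MT)}$ gives $O(\sqrt{MKT\lambda}+MK)$.

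This proves the theorem whenever a trial is accepted, and whenever the horizon ends during Phase 1 before anybody leaves.

**After an exit.** Here $\Gamma>N$ and $C_{\sigma_1}=M$. The regret is the sum, over players and rounds, of $\mu_{\sigma_1}$ minus the conditional mean of the player's reward.

Fix a player. Arm $\sigma_1$ is never overloaded, so by (E6) its UCB index is at least $\mu_{\sigma_1}$. Suppose she pulls $\nu\ne\sigma_1$ exactly $n+1\ge2$ times. Let $\bar\mu\le\mu_\nu$ be the average conditional mean of the first $n$ of these pulls. At the last pull, (E6) implies

$$
\Delta_\nu\le\mu_{\sigma_1}-\bar\mu\le2\sqrt{\lambda/n}.
$$

Her loss on $\nu$ is thus at most $1+2\sqrt{\lambda n}\le1+4\lambda/\Delta_\nu$. Summing over arms, with the Cauchy–Schwarz inequality for the gap-free form, gives $K+\min\{4H\lambda,2\sqrt{KT\lambda}\}$. Multiplying by $M$ and adding the cost of Phase 1 completes the proof. ∎

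### A.7 Proof of Theorem 6.1

**(a)** We first adapt the change of measure of Auer et al. (2002b). In the reference instance, arm 1 is Bernoulli$(3/4)$ and the others are Bernoulli$(1/2)$. Let $U_j\le MT/2$ be the number of pulls of $j$ made without overload. Some $j\ge2$ has $\mathbb E_0U_j\le MT/(K-1)\le MT/4$. Raise its mean by

$$
\epsilon=\min\Bigl\{\frac14,\sqrt{\frac{K-1}{32MT}}\Bigr\}.
$$

The divergence between the two laws of the joint history is at most $4\epsilon^2\mathbb E_0U_j\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$, so $\mathbb E_jU_j\le3MT/8$. The expected regret in the modified instance is at least

$$
\epsilon\,(MT/2-\mathbb E_jU_j)\ge\epsilon MT/8=\Omega\bigl(\min\{MT,\sqrt{MKT}\}\bigr).
$$

Next, give mean one to a uniformly random pair of arms and mean zero to the rest, so that $v^*=M$. Until her first positive reward, a player follows the sequence of arms that she would play on seeing only zeros. This sequence is independent of the pair. With probability at least $1/2$, its first $t=\min\{T,\lfloor K/4\rfloor\}$ entries miss the pair. The expected regret is thus at least $Mt/2$. The larger of the two bounds proves (a).

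**(b)** Add one player, and raise by one every capacity that exceeds $M/2$. This preserves each $s_\nu$.

In a run of the larger instance, call a player *pivotal* in a round if deleting her and restoring the capacities would change whether some arm is overloaded.

- For an unchanged arm, she must be one of exactly $C_\nu+1\le2s_\nu$ players on it.
- For a raised arm, its load must be $C_\nu+1$, and she must be one of the $M-C_\nu=s_\nu$ players off it.

At most $2\sum_\nu s_\nu$ players are therefore pivotal in a round. By anonymity, the added player is pivotal at some time within $t$ rounds with probability at most $2t\sum_\nu s_\nu/(M+1)$.

Couple the two instances by giving the original players the same coins and the same potential rewards. Unless the added player is ever pivotal, their histories and outputs agree. Correctness on both instances requires different outputs with probability at least $1/3$. The bound follows.

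**(c)** Like the converse of Zhang et al. (2026b), we compare with independent indices. Let $\xi_p$ contain player $p$'s coins and potential rewards, so that the $\xi_p$ are i.i.d. Let $\omega\in\{0,1\}^{K\times t}$ record which arms are overloaded in which rounds. Every output has the form $f(\omega,\xi_p)$, with the same function $f$ for all players.

For a *fixed* table $\omega$, these values are i.i.d. with some law $\pi$. They form a permutation of $\{1,\dots,M\}$ with probability

$$
M!\prod_{i=1}^M\pi(i)\le\frac{M!}{M^M}\le2^{1-M}.
$$

A union bound over the $2^{Kt}$ tables proves (c).

**(d)** Take means $(1,0)$ and capacities $(M/4,3M/4)$. Then $v^*=M/4$ and $\Gamma=\Delta=1$.

Fix all coins, and consider the actions that the players would take on seeing only zeros. Because the labelings are independent, the resulting load on the good arm is $\mathrm{Bin}(M,1/2)$ in each round. By Hoeffding's inequality and a union bound, it exceeds $M/4$ in all $T$ rounds with probability at least $1-Te^{-M/8}$. On that event, induction on the round shows that every actual reward is zero, so the regret is $MT/4$. ∎
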